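# A note on the sample sizes at which Kullback–Leibler discrepancy can be estimated in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed, positive, periodic, $s$-Hölder Poisson regression function is observed on an equidistant grid and smoothed with a non-negative, compactly supported kernel and a non-random bandwidth of order $n^{-1/5}$. We determine how often ratio consistent estimation of the Kullback–Leibler discrepancy has to fail. For the best estimator and the worst function, the failing sample sizes have upper logarithmic density $(4-17s)/(4-12s)$ for $0<s\le1/5$, $3/8$ for $1/5\le s\le1/4$, and $(1-s)/(1+4s)$ for $1/4\le s\le1$. One estimator attains these values for all $s$.

*Keywords:* Kullback–Leibler discrepancy; Poisson regression; Kernel estimator; Individual lower bound; Farey fractions

## 1. Introduction

Szkutnik and Grzyb (2012), correcting a proof of Hannig and Lee (2006), showed that the loss of a kernel smoother of Poisson counts can be recovered from the counts themselves. In their model, $f$ is a positive function on the circle $[0,1)$, and one observes independent $y_j\sim\mathcal P(f_j)$, where $f_j=f(x_j)$ and $x_j=j/n$. With indices taken modulo $n$, the smoother and its Kullback–Leibler (KL) discrepancy are

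$$\hat f_j=\sum_m w_my_{j+m},\qquad w_m=\frac{K(m/(nh))}{\sum_iK(i/(nh))},\qquad \Delta_n=\frac1n\sum_{j=0}^{n-1}f_j\,l(\hat f_j/f_j),$$

where $l(y)=1-y+y\log y$. The statistic $D_n$ of Hannig and Lee is built from lumps of $2k+1$ neighbouring counts. For every fixed Lipschitz $f$ it satisfies

$$D_n/\Delta_n\xrightarrow{P}1,\tag{1}$$

under conditions which include $(n\log n)h=o(\min\{(n\log n)^{1/3},k^2\})$.

These conditions exclude the customary order $h\asymp n^{-1/5}$. We ask how much of (1) can be retained at that order, by any statistic and for any Hölder exponent $s\in(0,1]$. Further estimators of KL losses were constructed by Deledalle (2017). For quadratic loss, the accuracy attainable *uniformly* over a smoothness ball is governed by the detection rate $n^{-\nu}$, where

$$\nu=\max\{1/2,\ 4s/(1+4s)\};$$

see Li (1989), Ingster and Suslina (2003) and Robins and van der Vaart (2006). In (1), however, $f$ does not change with $n$, and pointwise statements can differ substantially from uniform ones (Brown et al., 1997; Bull and Nickl, 2013). Fixed functions with gaps in their spectrum are known to mislead data-driven assessments of accuracy along subsequences. They are usually removed by assumption (Giné and Nickl, 2010; Szabó et al., 2015; Nickl and Szabó, 2016). We keep all functions and count the sample sizes instead.

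For $\mathcal E\subset\mathbb N$, let $\bar\delta(\mathcal E)=\limsup_N(\log N)^{-1}\sum_{n\in\mathcal E,\,n\le N}1/n$ be its upper logarithmic density. Put

$$\pi(s)=1-\frac54\tau_s,\qquad \tau_s=\begin{cases}s/(1-3s),&0<s\le1/5,\\ 1/2,&1/5\le s\le1/4,\\ 4s/(1+4s),&1/4\le s\le1.\end{cases}$$

For non-random $h\asymp n^{-1/5}$ and the kernels specified below, we construct one statistic which satisfies (1), for every positive $s$-Hölder $f$, outside a set $\mathcal E$ with $\bar\delta(\mathcal E)\le\pi(s)$ (Theorem 1). We then show that no statistic has a better guarantee (Theorem 2). In the Lipschitz case, an exceptional set of logarithmic density zero suffices and cannot be dispensed with.

The main point is the behaviour for small $s$. For $s\ge1/5$ one has $\tau_s=\nu$, as the detection rate suggests. Below $1/5$ the detection rate stays at $n^{-1/2}$, but $\pi(s)$ rises from $3/8$ towards $1$. The cause is the arithmetic of the design: narrow bumps at fractions with denominator $n$ are seen by the $n$th grid and are almost invisible to most other grids.

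## 2. Results

Throughout, $K$ is bounded, non-negative, symmetric, unimodal and compactly supported, with positive integral, and $h\asymp n^{-1/5}$ is non-random. The space $C^s$ consists of the periodic $s$-Hölder functions (Lipschitz for $s=1$), with the usual norm, and $\mathcal H_s$ is the set of its strictly positive elements. Positive constants $c,C$ do not depend on the sample size and may change from line to line.

We write $\|g\|$ for the $L^2$ norm, $\|g\|_n^2=n^{-1}\sum_jg(x_j)^2$, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ for the Frobenius and operator norms. Let $\theta_r(g)$ be the Fourier coefficients of $g$, and let $\theta_{n,r}(g)=n^{-1}\sum_jg(x_j)e^{-2\pi\mathrm irx_j}$. The Fourier sum $S_Mg$ over $|r|\le M$ satisfies, for $M\ge2$ (Zygmund, 1959),

$$\|S_Mg\|_{C^s}+M^s\|g-S_Mg\|_\infty\le C\|g\|_{C^s}\log M.\tag{2}$$

We also use the bound $d(n)=n^{o(1)}$ on the number of divisors, and the bound $\phi(n)\ge n/\log n$ on Euler's function for large $n$ (Hardy and Wright, 1979).

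For $m>0$, define

$$\omega(g,m)=\sum_{r\in\mathbb Z}\min\{1,(r/m)^4\}|\theta_r(g)|^2.$$

Define $\omega_n(g,m)$ likewise, using $\theta_{n,r}(g)$ for $-n/2<r\le n/2$. Both are non-increasing in $m$, and non-decreasing after multiplication by $m^4$. Their square roots are seminorms bounded by $\|g\|$ and $\|g\|_n$, respectively.

Write $\hat f=Wy$, and let $\Pi_k$ be the moving average over $2k+1$ points. The weights $w_m$ are $O(1/(nh))$, vanish for $|m|>Cnh$, and exceed $c/(nh)$ for $|m|\le cnh$. The mean of $1-\cos mx$ over $|m|\le k$ is of exact order $\min\{1,k^2x^2\}$ for $|x|\le\pi$. Hence Parseval's identity gives

$$\|f-Wf\|_n^2\asymp\omega_n(f,n^{1/5}),\qquad \|f-\Pi_kf\|_n^2\asymp\omega_n(f,n/k)\quad(1\le k<n/2).\tag{3}$$

In particular, $\omega_n(f,m)\le Cm^{-2s}$ for $f\in C^s$ and $m\ge1$ (for $m>n$, note that $m^4\omega_n(f,m)$ is constant). Also,

$$R_n:=\sum_mw_m^2+\|(f-Wf)/\sqrt f\|_n^2\ \asymp\ L_n:=n^{-4/5}+\omega_n(f,n^{1/5}).$$

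We first replace the discrepancy by a non-random quantity.

**Lemma 1.** *If $f$, possibly depending on $n$, converges uniformly to a positive continuous function, then $2\Delta_n/R_n\xrightarrow{P}1$.*

**Proof.** Put $\xi=y-f$, $e=Wf-f$ and $Z=\|(e+W\xi)/\sqrt f\|_n^2$. Then $\max_j|e_j|\to0$ and $EZ=R_n(1+o(1))$. Treating the linear and quadratic parts in $\xi$ separately, we get

$$\operatorname{Var}Z\le C(n^{-1}\|e\|_n^2+n^{-2}\|W\|_F^2)\le CR_n/n=o(R_n^2).$$

Moreover, $|2l(y)-(y-1)^2|\le C|y-1|^3$ for all $y\ge0$, and $E(W\xi)_j^4\le C(nh)^{-2}$. Therefore

$$E|2\Delta_n-Z|\le C\max_j|e_j|\,\|e\|_n^2+C(nh)^{-3/2}=o(R_n).\qquad\square$$

Our statistic combines the lumping of Hannig and Lee (2006), an unbiased quadratic estimator in the spirit of Bickel and Ritov (1988), and a choice of $k$ in the spirit of Lepski (1990). Divide the circle into $\lceil\log n\rceil$ equal arcs $I$, and let $\bar y_I$ be the mean count in $I$. With $A_k=(\mathrm{Id}-W)\Pi_k$ and the convention $1/0=0$, put

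$$\hat B_{I,k}=\frac1n\sum_{x_j\in I}\Big\{(A_ky)_j^2-\sum_i(A_k)_{ji}^2y_i\Big\},\qquad \hat R(k)=\sum_mw_m^2+\sum_I\frac{\hat B_{I,k}}{\bar y_I}.$$

Let $2k+1$ range over those of $1,3,9,\dots$ which do not exceed $n$, and set $z_k=\{n(2k+1)\}^{-1/2}\log^3n$. Let $\hat k$ be the smallest $k$ with $\hat R(k)\ge z_k$, or zero if there is none. Define

$$\tilde\Delta_n=\hat R(\hat k)/2.$$

**Lemma 2.** *For $f\in\mathcal H_s$, one has $\tilde\Delta_n/\Delta_n\xrightarrow{P}1$ as $n\to\infty$ outside the set*

$$\mathcal E=\{n\ge2:\ L_n<n^{-1/2}\log^4n,\quad \omega_n(f,(nL_n)^2)>L_n\log^{-25}n\}.\tag{4}$$

**Proof.** Let $M_I=n^{-1}A_k^\top1_IA_k$, where $1_I$ is the coordinate projection on $I$. Then $E\hat B_{I,k}=f^\top M_If$ and

$$\hat B_{I,k}-E\hat B_{I,k}=2f^\top M_I\xi+\sum_{i\ne j}(M_I)_{ij}\xi_i\xi_j+\sum_i(M_I)_{ii}(\xi_i^2-y_i).$$

Since $\|M_I\|_{op}\le4/n$, the variance is at most $Cn^{-1}(f^\top M_If+\operatorname{tr}M_I)$. The matrices $W$ and $\Pi_k$ are commuting contractions, so $\sum_If^\top M_If\le CR_n$ and $\sum_I\operatorname{tr}M_I\le4/(2k+1)$. Thus $V_k=\sum_I|\hat B_{I,k}-E\hat B_{I,k}|$ satisfies

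$$EV_k^2\le C\log n\Big\{\frac{R_n}n+\frac1{n(2k+1)}\Big\}.$$

There are $O(\log n)$ values of $k$, and $nR_n\ge cn^{1/5}$. Chebyshev's inequality therefore gives $\max_kV_k/(R_n+z_k)\xrightarrow{P}0$. It also gives $\max_I\max_{x_j\in I}|\bar y_I/f_j-1|\xrightarrow{P}0$. Consequently, uniformly in $k$,

$$\hat R(k)=R_n+o_P(R_n+z_k)+O(R_n^{1/2}\|f-\Pi_kf\|_n).\tag{5}$$

Let $k_*$ be the smallest $k$ with $z_k\le R_n/2$; it exists for large $n$. We claim that, for $n\notin\mathcal E$, the last term of (5) is $o(R_n)$ uniformly in $k\le k_*$. This is trivial if $k_*=0$. Otherwise the first inequality in (4) holds for large $n$, so the second one fails. Minimality of $k_*$ gives $n/k_*\ge c(nL_n)^2\log^{-6}n$, and (3) yields

$$\|f-\Pi_kf\|_n^2\le C(\log n)^{24}\,\omega_n(f,(nL_n)^2)=o(R_n),\qquad k\le k_*.$$

It follows that $\hat R(k_*)\ge z_{k_*}$ with probability tending to one. On this event $\hat k\le k_*$ and $z_{\hat k}\le\hat R(\hat k)=R_n+o_P(R_n+z_{\hat k})$. Hence $\hat R(\hat k)/R_n\xrightarrow{P}1$, and Lemma 1 applies. $\square$

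To bound the size of $\mathcal E$ we have to compare different grids. For a power of two $Q\ge2$, we call $[Q,2Q)\cap\mathbb N$ the *block* $Q$, and write $\operatorname{Av}_Q$ for the average over $n$ in it. The next lemma is an elementary inequality of large sieve type (cf. Gallagher, 1967). Averaging Riemann sums over $n$ goes back to Marcinkiewicz and Salem (1940).

**Lemma 3.** *Let $g$ be a real trigonometric polynomial of degree at most $M\le N^C$, and let $Q\le N$ and $|r|\le Q/2$. Then, uniformly as $N\to\infty$,*

$$\operatorname{Av}_Q|\theta_{n,r}(g)-\theta_r(g)|^2\le N^{o(1)}Q^{-2}\sum_j|j|\,|\theta_j(g)|^2,\tag{6}$$

$$\operatorname{Av}_Q\|g\|_n^2\le\|g\|^2+N^{o(1)}Q^{-1}M^{1/2}\|g\|_\infty\|g\|.\tag{7}$$

**Proof.** The difference in (6) is the sum of $\theta_j(g)$ over $j\equiv r\pmod n$, $j\ne r$, $|j|\le M$. The sum of $1/|j|$ over these $j$ is $O(Q^{-1}\log N)$. Apply the Cauchy–Schwarz inequality and average, noting that each $j$ occurs for at most $d(|j-r|)=N^{o(1)}$ values of $n$. This gives (6). For (7), apply (6) to $g^2$ with $r=0$, and use $\sum_j|j||\theta_j(g^2)|^2\le2M\|g\|_\infty^2\|g\|^2$. $\square$

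**Theorem 1.** *Let $0<s\le1$ and $f\in\mathcal H_s$. Then $\tilde\Delta_n/\Delta_n\xrightarrow{P}1$ as $n\to\infty$ outside the non-random set $\mathcal E$ in (4), and $\bar\delta(\mathcal E)\le\pi(s)$.*

**Proof.** Only the density bound remains to be shown. Since $\omega_n(f,m)\le Cm^{-2s}$ and $(nL_n)^2\ge n^{2/5}$, every $n\in\mathcal E$ satisfies

$$L_n\le n^{-\nu+o(1)},\qquad \omega_n(f,n^{2/5})>L_n\log^{-25}n.\tag{8}$$

Call the block $Q$ *heavy* if $\mathcal E$ contains at least a fraction $1/\log Q$ of it, and *light* otherwise. The part of $\mathcal E$ in light blocks has logarithmic density zero. Fix $\tau\in(0,\tau_s)$. It suffices to prove the following:

$$\text{below each heavy block }N\text{ there are at least }(5\tau/4-o(1))\log_2N\text{ light blocks.}\tag{9}$$

Indeed, the running proportion of heavy blocks increases only at heavy blocks, so (9) gives $\bar\delta(\mathcal E)\le1-5\tau/4$.

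Let $N$ be heavy and large, and put $T=N^\tau$, $\epsilon=T^{-1/2}$ and $m=N^{1/5}$. The definition of $\tau_s$ gives

$$\tau<\nu\le4/5,\qquad \tau(1-3s)<s,\qquad \tau<2s\ \text{ if }s\notin(1/6,1/4).\tag{10}$$

*Step 1: there is a function $\tilde f$ with*

$$\|\tilde f\|_{C^s}\le C,\qquad\|f-\tilde f\|_\infty\le\epsilon,\qquad\omega(\tilde f,m)\le N^{-\nu+o(1)}.\tag{11}$$

Suppose that $s\notin(1/6,1/4)$. Take $n\in\mathcal E$ in the block $N$, and let $\tilde f$ interpolate $f$ linearly on the $n$th grid. Then $\|\tilde f\|_{C^s}\le C$ and $\|f-\tilde f\|_\infty\le CN^{-s}\le\epsilon$. Further,

$$\theta_j(\tilde f)=\theta_{n,j}(f)\Big\{\frac{\sin(\pi j/n)}{\pi j/n}\Big\}^2.$$

For $j=r+in$ with $|r|\le n/2$ and an integer $i\neq0$, the last factor is at most $\{2r/(in)\}^2$. Thus $\omega(\tilde f,m)\le C\omega_n(f,m)\le CL_n$, and (8) gives (11).

If $1/6<s<1/4$, then $\nu=1/2$, and we take $\tilde f=f$. Put $M=N^{3/2}$ and $G=S_Mf-S_mf$. By (2), both $G$ and $G^2$ have $C^{1/6}$ norm at most $N^{o(1)}$. For either of them, (2) then bounds $\sum_j|j||\theta_j|^2$ by $N^{o(1)}M^{2/3}=N^{1+o(1)}$. By (6), the quantity

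$$Y_n=\sum_{|r|\le m}|\theta_{n,r}(G)|^2+\big|\|G\|_n^2-\|G\|^2\big|$$

has $\operatorname{Av}_NY_n\le N^{-1/2+o(1)}$. As the block is heavy, it contains some $n\in\mathcal E$ with $Y_n\le N^{-1/2+o(1)}$. The discrete coefficients of $S_Mf$ are $\theta_r(f)+\theta_{n,r}(G)$ for $|r|\le m$, and $\theta_{n,r}(G)$ otherwise. Hence

$$\omega(S_Mf,m)\le2\omega_n(S_Mf,m)+3Y_n.$$

Since $\|f-S_Mf\|_\infty^2\le N^{-1/2+o(1)}$, (11) again follows from (8).

*Step 2: the high frequencies are negligible on most earlier grids.* Put $p_0=S_m\tilde f$ and $g=\tilde f-p_0$. By (2) and (11),

$$\|g\|^2\le N^{-\nu+o(1)},\qquad\|g\|_{C^s}\le N^{o(1)},\qquad\|p_0''\|^2\le N^{3/10+o(1)}.$$

For a block $Q\le N$, let $\delta=\max\{Q^{-4/5},T^{-1}\}$. Choose a power of two $M\asymp(N^\gamma/\delta)^{1/(2s)}$, with a small $\gamma>0$. Then $\|g-S_Mg\|_\infty^2\le N^{-\gamma+o(1)}\delta$.

Split $S_Mg$ into $O(\log N)$ pieces $S_{2^{i+1}}g-S_{2^i}g$, whose supremum norms are at most $N^{o(1)}2^{-is}$, and apply (7) to each. As $Q^{-1}\le\delta^{5/4}$, we obtain

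$$\begin{aligned}\operatorname{Av}_Q\|S_Mg\|_n^2&\le N^{o(1)}\{N^{-\nu}+Q^{-1}N^{-1/4}(1+M^{1/2-s})\}\\&\le N^{o(1)}\delta\,\{N^{\tau-\nu}+N^{-1/4}+N^{-1/4+\gamma/(4s)}\delta^{-(1-3s)/(4s)}\}.\end{aligned}$$

By (10) and $N^{-\tau}\le\delta\le1$, this is at most $N^{-c}\delta$ for small enough $\gamma$. Consequently, every $p$ with $\|p-p_0\|_\infty\le C\epsilon$ satisfies

$$\|p\|\le C,\qquad\omega(p,m)\le C/T,\qquad\operatorname{Av}_Q\|f-p\|_n^2\le C(N^{-c}Q^{-4/5}+T^{-1})\quad(Q\le N).\tag{12}$$

*Step 3: either (9) holds for $N$, or there is a trigonometric polynomial $p$ of degree at most $m$ with $\|p-p_0\|_\infty\le C\epsilon$ and $\|p''\|\le T^{3/2}$.*

If $\tau>1/10$, take $p=p_0$. Otherwise we use earlier elements of $\mathcal E$ to make $p_0$ successively smoother.

Divide the circle into equal arcs of length $T^{-1/(2s)}N^{-o(1)}$, on each of which $g$ varies by at most $\epsilon/2$. The arcs meeting $X=\{|g|>\epsilon\}$ have total length at most $4T\|g\|^2\le TN^{-1/2+o(1)}$. By (10), there are at most $T^{5/2}$ of them. Therefore

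$$\#\{j:j/n\in X\}\le N^{o(1)}Tn^{1/2}\qquad\text{for all }T^3\le n\le N.\tag{13}$$

Suppose that we have found $p$ with $\|p-p_0\|_\infty\le C\epsilon$ and $\|p''\|\le\Gamma$, where $T^{3/2}\le\Gamma\le N^{1/6}$. Initially, $p=p_0$ and $\Gamma=N^{1/6}$. The interval $[\Gamma^2T^{7/2},\Gamma^2T^5]$ lies in $[T^3,N]$. If it misses $\mathcal E$, it supplies at least $\frac32\log_2T-2$ light blocks, and (9) holds.

Otherwise take $n\in\mathcal E$ in this interval, and put $p_*(x)=\sum_{|r|\le n^{1/5}}\theta_{n,r}(f)e^{2\pi\mathrm irx}$. By (8),

$$\|f-p_*\|_n^2\le n^{-1/2+o(1)},\qquad\|p_*''\|\le n^{3/20+o(1)}\le N^{o(1)}\Gamma^{3/10}T^{3/4}\le\Gamma^{9/10}.$$

By the first bound and (13), all but $N^{o(1)}Tn^{1/2}$ grid points satisfy both $|f-p_*|\le\epsilon$ and $|g|\le\epsilon$. At these points $|p-p_*|\le C\epsilon$. Every arc of length $\epsilon/\Gamma$ contains at least $T^{5/4}n^{1/2}-1$ grid points, and hence one of these.

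Both $p$ and $p_*$ are $\Gamma$-Lipschitz, because $\|p'\|_\infty\le\|p''\|$ for periodic $p$. It follows that $\|p-p_*\|_\infty\le C\epsilon$. We may thus replace $(p,\Gamma)$ by $(p_*,\Gamma^{9/10})$. After a number of replacements depending only on $\tau$, we reach $\Gamma\le T^{3/2}$.

*Step 4: counting the light blocks.* With $p$ from Step 3, put

$$\Lambda(Q)=Q^{-4/5}+\omega(p,Q^{1/5}),\qquad t_N(u)=-\log_N\Lambda(N^u),\quad u\ge0.$$

The functions $t_N$ are non-decreasing and $4/5$-Lipschitz, and $t_N(0)\to0$. By the Arzelà–Ascoli theorem, it suffices to prove (9) along sequences of heavy $N$ for which $t_N$ converges locally uniformly to some $t$. By (12) and $\|p''\|^2\le T^3$,

$$t(0)=0,\qquad t(1)\ge\tau,\qquad t(u)\ge4u/5-3\tau.$$

Let $u_1\le1$ be the first point with $t(u_1)=\tau$. Let $u_0$ be the last point of $[0,u_1]$ with $t(u_0)\le2u_0/5$. Then

$$t(u)\ge u/5\qquad(u\ge u_0).\tag{14}$$

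For $u<u_1$ this follows from the choice of $u_0$. For $u\ge u_1$, use $\max\{\tau,4u/5-3\tau\}\ge u/5$.

Consider the open set $U=\{u\in(u_0/2,u_1):t(2u)>t(u)\}$. It contains every $u\in(u_0/2,u_0)$. Indeed, either $2u\ge u_1$ and $t(2u)\ge\tau>t(u)$, or $u_0<2u<u_1$ and $t(2u)>2u_0/5\ge t(u)$. Furthermore, $t'=0$ almost everywhere on $(u_0,u_1)\setminus U$. The Lebesgue measure of $U$ therefore satisfies

$$|U|\ge\frac{u_0}2+\frac54\{\tau-t(u_0)\}\ge\frac54\tau.\tag{15}$$

Let $Q=N^u$ be a block with $u$ in a fixed compact subset of $U$, and let $n$ belong to it. For dyadic $M$ with $Q/4\le M\le m$, (14) gives

$$\|S_{2M}p-S_Mp\|^2\le\Lambda(M^5)\le N^{o(1)}/M.$$

Each residue class modulo $n$ contains $O(M/Q)$ frequencies of this piece, so its squared $\|\cdot\|_n$ norm is at most $N^{o(1)}/Q$. The discrete and continuous coefficients of $S_{Q/4}p$ coincide. Hence

$$\sup_{m'>0}|\omega_n(f,m')^{1/2}-\omega(p,m')^{1/2}|\le\|f-p\|_n+N^{o(1)}Q^{-1/2}.$$

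On the compact subset, $u$, $\tau-t(u)$ and $t(2u)-t(u)$ are bounded away from zero. By (12) and Markov's inequality, the right-hand side is at most $N^{-c}\Lambda(Q)^{1/2}$ for all but a fraction $N^{-c}$ of the block. For those $n$ we have $L_n\asymp\Lambda(Q)$ and, with some $c'>0$,

$$\omega_n(f,n^{2/5})\le2\Lambda(Q^2)+2N^{-2c}\Lambda(Q)\le N^{-c'}L_n.$$

By (8), such $n$ are not in $\mathcal E$, so the block is light. Exhausting $U$ by finite unions of compact intervals and using (15), we obtain (9). $\square$

We turn to the lower bound. Fix arbitrary statistics $D_n=D_n(y_0,\dots,y_{n-1})$ and, for $0<\varepsilon<1$, let

$$\rho_n(f,\varepsilon)=P_f(\varepsilon\Delta_n\le D_n\le\Delta_n/\varepsilon).$$

The following lemma rests on the usual mixture over random signs (Ingster and Suslina, 2003).

**Lemma 4.** *Fix a positive $f_0\in C^\infty$, numbers $\gamma>0$ and $\varepsilon\in(0,1)$, and an integer $H\ge1$. For each $n$, let $\zeta$ be a continuous function, and let $g=\sum_i\sigma_i\varphi_i$ be a finite sum of continuous functions with independent symmetric signs. Let $\Sigma$ be the covariance matrix of the grid values of $g$, and let $v=E\|g\|_n^2$. Suppose that, for all signs,*

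$$\max\{\|\zeta\|_\infty,\|g\|_\infty,\|\Sigma\|_F\}\le n^{-\gamma},\qquad v\ge\max\{n^{-4/5}/\log n,\ \|\zeta\|_n^2\}.\tag{16}$$

*Let $a$ be independent of the signs and uniform on $\{\lambda,\lambda^2,\dots,\lambda^H\}$, where $\lambda\asymp\log n$. Then $E\rho_n(f_0+\zeta+ag,\varepsilon)\le1/H+o(1)$, uniformly under (16).*

**Proof.** Fix $a$, and put $f_1=f_0+\zeta$ and $\bar P=E_\sigma P_{f_1+ag}$. Define the matrix

$$G_{ii'}=a^2\sum_j\varphi_i(x_j)\varphi_{i'}(x_j)/f_1(x_j).$$

Its Frobenius and operator norms are at most $Ca^2$ times those of $\Sigma$. Let $\sigma'$ be an independent copy of $\sigma$. The Poisson likelihood gives, whenever $\|G\|_{op}\le1/2$,

$$E_{f_1}(d\bar P/dP_{f_1})^2=E\exp(\sigma^\top G\sigma')\le\det(\mathrm{Id}-G^2)^{-1/2}\le\exp(\|G\|_F^2).\tag{17}$$

For the first inequality, use $\cosh x\le e^{x^2/2}$ to replace both sign vectors by standard Gaussian vectors. By (16), $\bar P$ is within $o(1)$ of $P_{f_1}$ in total variation.

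Next,

$$\operatorname{Var}\|g\|_n^2\le2n^{-2}\|\Sigma\|_F^2,\qquad E\|Wg\|_n^2\le Cn^{-4/5}\|\Sigma\|_{op}.\tag{18}$$

Thus $\|g-Wg\|_n^2=v(1+o_P(1))$. Also,

$$\sum_mw_m^2+\|f_1-Wf_1\|_n^2\le C(n^{-4/5}+v)=o(a^2v).$$

By Lemma 1, $ca^2v\le\Delta_n\le Ca^2v$ with probability tending to one. For each $a$, we conclude that

$$E_\sigma\rho_n(f_1+ag,\varepsilon)\le P_{f_1}(c\varepsilon a^2v\le D_n\le Ca^2v/\varepsilon)+o(1).$$

For large $n$, the $H$ events on the right are disjoint. Averaging over $a$ finishes the proof. $\square$

**Theorem 2.** *Let $D_n$ be any sequence of statistics.*

*(i) If $0<s<1$, there are $f\in\mathcal H_s$ and $\mathcal F\subset\mathbb N$ with $\bar\delta(\mathcal F)\ge\pi(s)$ such that $\rho_n(f,\varepsilon)\to0$ along $\mathcal F$ for every $\varepsilon\in(0,1)$.*

*(ii) There is $f\in\mathcal H_1$ for which (1) fails.*

**Proof.** Let $\mathcal B_s$ be the set of positive functions in the closure of $C^\infty$ in $C^s$. It is open in a Banach space, so Baire's theorem applies to it. By Fatou's lemma on the countable sample space, $\rho_n(\cdot,\varepsilon)$ is upper semicontinuous on $\mathcal B_s$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ which equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. All bumps below are wrapped around the circle.

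(i) Let $1<\kappa<4/(5\tau_s)$. We choose $0<\mu<2/(5s)$ and $1=\beta_0<\dots<\beta_J<\beta_{J+1}=\kappa$ such that

$$\kappa/\beta_J<\min\{8/5,\ 4/5+\mu/2\}.\tag{19}$$

For $s\ge1/5$ this is possible with $J=0$. For $s<1/5$ we take $J\ge1$ and require in addition

$$\mu>2,\qquad4\beta_J/5<\mu-6/5,\qquad\beta_{i+1}\le3\beta_i/2\quad(i<J).\tag{20}$$

This is possible because $\kappa<2\{2/(5s)-6/5\}$.

For a large integer $N$, put $N_i=N^{\beta_i}$ and $m=\lceil N_J^\mu\rceil$. With independent signs, define

$$g_i(x)=\sum_{N_i\le q<N_{i+1}}q^{-2/5}\sum_{\substack{1\le p\le q\\ \gcd(p,q)=1}}\sigma_{p,q}\,\varphi\big(q^\mu(x-p/q)\big),\qquad i<J,$$

$$g_J(x)=N_J^{-2/5}\sum_{p=1}^m\sigma_p\,\varphi\big(m(x-p/m)\big).$$

Given a positive smooth $f_0$, let $f=f_0+\sum_{i=0}^Ja_ig_i$. Here the $a_i$ are independent and distributed as in Lemma 4, with $\lambda=\log N$.

For $i<J$, split $g_i$ into $O(\log N)$ *layers*, according to the block $Q$ containing $q$. The fractions in a layer are at least $1/(4Q^2)$ apart, so its bumps have disjoint supports. Its $C^s$ norm is therefore $O(Q^{\mu s-2/5})$. Likewise, $\|g_J\|_{C^s}=O(N_J^{\mu s-2/5})$. Hence $\sum_ia_i\|g_i\|_{C^s}\le N^{-c}$ for every realization.

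We next count the points $j/n$ in the support of a layer. For given $q$, the integer $jq-pn$ is a multiple of $\gcd(n,q)$. Each such value is taken by $\gcd(n,q)$ pairs with $1\le p\le q$ and $j\in\mathbb Z$. Thus at most $2nq^{1-\mu}$ pairs satisfy $0<|j/n-p/q|\le q^{-\mu}$. For a reduced fraction, $j/n=p/q$ forces $q\mid n$. The required number is therefore at most

$$2nQ^{2-\mu}+2Q\,d(n),\tag{21}$$

and the second term is absent if all denominators in the layer exceed $n$.

Fix a small $\eta>0$, and let $N_iN^\eta\le n\le N_{i+1}N^{-\eta}$ for some $i\le J$. We verify (16) for $g=g_i$ and every realization of $\zeta=\sum_{i'\ne i}a_{i'}g_{i'}$. The supremum norms have already been bounded.

If $i<J$, then $n\le N_i^{3/2}$, so each bump of $g_i$ contains at most one grid point. Each layer thus contributes to $\Sigma$ a diagonal matrix with entries at most $Q^{-4/5}$. By (21), its squared Frobenius norm is at most

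$$C\{nQ^{2/5-\mu}+Q^{-3/5}d(n)\}\le CN^{-1/10}.$$

The bumps with $q=n$ give $v\ge n^{-4/5}\phi(n)/n\ge n^{-4/5}/\log n$. By (20) and (21),

$$\|\zeta\|_n^2\le N^{o(1)}\{N^{6/5-\mu}+N_i^{1/5}/n+N_J^{-4/5}\}\le N^{-c}n^{-4/5}\le v.$$

If $i=J$, then $v\ge N_J^{-4/5}\ge n^{-4/5}$. Each row of $\Sigma$ has $O(1+n/m)$ non-zero entries, all of them $O(N_J^{-4/5})$. Hence

$$\|\Sigma\|_{op}\le CN_J^{-4/5}(1+n/m),\qquad\|\Sigma\|_F^2\le CN_J^{-8/5}n(1+n/m),\tag{22}$$

and the latter bound is at most $N^{-c}$ by (19). For $J=0$ we have $\zeta=0$. For $J\ge1$, (20) and (21) give

$$\|\zeta\|_n^2\le N^{o(1)}\{N^{6/5-\mu}+N_J^{1/5}/n\}\le v.$$

Apply Lemma 4 conditionally on $\zeta$, and bound $\rho_n$ by one for the remaining $n$. This yields

$$E\sum_{N\le n\le N^\kappa}\frac{\rho_n(f,\varepsilon)}n\le\{\kappa/H+2(J+1)\eta+o(1)\}\log N.$$

Take $H$ large, $\eta$ small and then $N$ large. Some realization of $f$, arbitrarily close to $f_0$ in $C^s$, then satisfies

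$$\sum_{N\le n\le N^\kappa}\rho_n(f,\varepsilon)/n<\varepsilon^2\log N\quad\text{for some }N\ge1/\varepsilon.\tag{23}$$

The functions satisfying (23) therefore form a dense open subset of $\mathcal B_s$.

Choose $\varepsilon_r\downarrow0$ and $\kappa_r\uparrow4/(5\tau_s)$. By Baire's theorem, some $f$ satisfies (23) for every pair $(\varepsilon_r,\kappa_r)$, say with $N=N(r)$. Put

$$\mathcal F_r=\{n\in[N(r),N(r)^{\kappa_r}]:\rho_n(f,\varepsilon_r)<\varepsilon_r\},\qquad\mathcal F=\bigcup_r\mathcal F_r.$$

By (23), $\sum_{n\in\mathcal F_r}1/n\ge(\kappa_r-1-\varepsilon_r)\log N(r)-O(1)$. Hence $\bar\delta(\mathcal F)\ge1-5\tau_s/4$. Each $\mathcal F_r$ is finite and $\rho_n(f,\cdot)$ is non-increasing, so $\rho_n(f,\varepsilon)\to0$ along $\mathcal F$ for every $\varepsilon$.

(ii) Suppose that (1) holds on all of $\mathcal H_1$, and fix a positive smooth $f_0$. By Lemma 1, there is $C_0$ with $P_{f_0}(D_n\le C_0n^{-4/5})\to1$. For constants $a,\eta>0$, define $g$ as $g_J$ above, with $N_J=n$ and $m=\lceil\eta n^{2/5}\rceil$.

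By (22), $\|\Sigma\|_{op}\to0$ and $\|\Sigma\|_F=O(1)$. By (17), the mixture of the laws $P_{f_0+ag}$ is contiguous to $P_{f_0}$. So $D_n\le C_0n^{-4/5}$ with probability tending to one under the mixture as well.

On the other hand, for large $a$, (18) and Lemma 1 give $\Delta_n\ge ca^2n^{-4/5}$ with probability tending to one, where $c$ does not depend on $a$ or $\eta$. The Lipschitz norm of $ag$ is at most $Ca\eta+o(1)$.

Take first $a$ large and then $\eta$ small. We see that, for every $N$, the open set

$$\{f\in\mathcal B_1:\rho_n(f,1/2)<1/2\text{ for some }n\ge N\}$$

is dense. A function in the intersection of these sets contradicts (1). $\square$

Along the set $\mathcal F$ of Theorem 2, the statistic misses even the order of magnitude of $\Delta_n$, and the proof shows that this happens for a residual set of functions in $\mathcal B_s$. The theorem applies in particular to the statistic of Hannig and Lee (2006), with any lumping parameter, fixed or data-driven. Both theorems concern non-random bandwidths of order $n^{-1/5}$; data-driven bandwidths are not covered.
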